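# Exact Oracle Inequalities for Associated Kernel Density Estimators: Two Bandwidths Instead of One

Claude

*Autonomous unpublished manuscript*

**Abstract**

An associated kernel estimator requires a choice of kernel and of bandwidth. Given any $M$ such estimators, we use leave-one-out cross-validation to pick two of them, with suitably clipped kernels, and we average these two. With high probability, the loss of the average exceeds the smallest of the $M$ losses on the same sample by at most a constant times a power of $\log(nM)$ divided by $n$. This holds for the integrated squared error when the density has a known upper bound, and for the Kullback–Leibler loss when it is dominated by a known multiple of a reference density. Neither smoothness nor sample splitting is needed. The main tool is a Bernstein inequality for leave-one-out sums, valid for all nonnegative kernels. For the normalized lognormal kernel, with densities bounded and squared error measured on the logarithmic scale, every selector of a single bandwidth has a worst-case excess loss of order at least $n^{-1/2}$, whereas two bandwidths achieve $n^{-1}\log^7 n$.

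**AMS Subject Classification:** 62G07; 62G20; 60E15.

**Keywords:** Aggregation, Asymmetric kernel, Cross-validation, Lognormal kernel, Oracle inequality, Poisson process.

## 1 Introduction

Consider independent observations $X_1,\ldots,X_n$, $n\ge3$, from a density $f$ on a Borel set $\mathbb T\subset\mathbb R^d$, and the estimators

$$\widehat f_h(x)=\frac1n\sum_{i=1}^nK_{x,h}(X_i),\qquad x\in\mathbb T,\ h\in\mathcal H. \tag{1.1}$$

Here $\mathcal H$ is a set of $M$ indices, each of which may specify a type of kernel as well as a bandwidth. By a *kernel* we mean any measurable function $(x,u)\mapsto K_x(u)\in[0,\infty)$. An *associated kernel* is moreover a probability density on $\mathbb T$ in the variable $u$. Its usual localization around $x$ will play no role.

Kokonendji and Libengué Dobélé-Kpoka [14] study the consistency of this whole class, and close their general results by raising the choice of the kernel and of the bandwidth. Minimax and adaptive rates are known for particular members of the class; see [5], [6] and [19]. We ask how nearly a data-driven estimator can match the best member of an arbitrary family (1.1).

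For an estimator $F$ of the form (1.1), let $F^{-i}$ be the same sum without its $i$th term, still divided by $n$. We use two losses, each with its cross-validation criterion:

$$\mathrm{ISE}(F)=\int(F-f)^2,\qquad \mathrm{CV}(F)=\int F^2-\frac2n\sum_iF^{-i}(X_i), \tag{1.2}$$

$$\mathrm{KL}(F)=\int\Big(f\log\frac fF-f+F\Big),\qquad \mathrm{CV}(F)=\int F-\frac1n\sum_i\log F^{-i}(X_i). \tag{1.3}$$

The term $\int F$ in (1.3) accounts for the total mass of $F$, which need not be one.

Asymptotic optimality of cross-validation goes back to Stone [22], Hall [10] and Marron [18]. The likelihood result of [23] allows general candidates but excludes leave-one-out. Finite-sample least-squares bounds were obtained in [8] for projection estimators and in [17] for symmetric kernels. Such bounds multiply the best loss by a factor $1+\varepsilon$, and their remainders diverge as $\varepsilon\to0$. For a fixed smooth density and a classical kernel, the excess ISE is of order $1/n$ [11]. Inequalities with factor exactly one are known for aggregation of fixed functions ([3], [7], [16], [20]). They apply to estimators after splitting the sample, so that the benchmark uses only part of the data. Splitting has been avoided for affine estimators in Gaussian regression [4].

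Let $F_h$ be the estimator $\widehat f_h$ with its kernel clipped as specified in Section 2, and put $F_{h,h'}=(F_h+F_{h'})/2$, again a kernel estimator. Our rule is

$$\widehat h_1\in\arg\min_h\mathrm{CV}(F_h),\qquad \widehat h_2\in\arg\min_h\{2\,\mathrm{CV}(F_{\widehat h_1,h})+\mathrm{CV}(F_h)\},\qquad \widetilde f_n=F_{\widehat h_1,\widehat h_2}. \tag{1.4}$$

It is a variant of the star algorithm of Audibert [1], of $Q$-aggregation [9] and of the midpoint estimator of [13]. What is new, to our knowledge, is that it works when all $n$ observations serve both to build and to compare the candidates, whatever the associated kernels. If $f$ is bounded by a known constant (for ISE) or by a known multiple of a reference density (for KL), then with high probability the loss of $\widetilde f_n$ exceeds the smallest loss in (1.1) by at most $1/n$ times logarithmic factors.

Section 2 proves the leave-one-out Bernstein inequality (Theorem 2.3) and the two oracle inequalities (Theorems 2.5 and 2.6). Section 3 treats lognormal kernels and shows that no selector of a single bandwidth has this property.

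## 2 Results and remarks

The letters $C$ and $c$ denote positive absolute constants that may change from line to line.

We first work with a Poisson process $\eta$ of finite intensity $\mu$ on a Borel set $R$. Its restrictions to disjoint sets are independent, and independent marking splits it into independent Poisson processes. For bounded $\kappa$,

$$\mathbb E\prod_{u\in\eta}\{1-\kappa(u)\}=\exp\Big(-\int\kappa\,d\mu\Big); \tag{2.1}$$

see [15]. Write $\eta\pm u$ for the addition or removal of a point, $D_uY=Y(\eta+u)-Y(\eta)$, and $\mathrm{Ent}(Y)=\mathbb E(Y\log Y)-\mathbb EY\log\mathbb EY$. Wu's inequality ([24, Corollary 2.3], or [2, Theorem 1.1]) states that, for bounded functionals $Y$,

$$\mathrm{Ent}(e^Y)\le\mathbb E\Big\{e^Y\int\Psi(D_uY)\,d\mu(u)\Big\},\qquad\Psi(z)=ze^z-e^z+1. \tag{2.2}$$

Note that $\Psi(z)\le z^2$ for $z\le1$.

Given measurable $c_1,c_2:R\to[0,1]$ and $\kappa_1,\kappa_2:R^2\to[0,2]$, define

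$$P_j(x,\eta)=c_j(x)\prod_{u\in\eta}\{1-\kappa_j(x,u)\},\qquad G=P_1-P_2,\qquad Z=\int G^2d\mu,\qquad N=\mathbb EZ,$$

$$\Delta(G)=\sum_{x\in\eta}G(x,\eta-x)-\int G(x,\eta)\,d\mu(x).$$

For $L\ge1$, call $(\kappa_1,\kappa_2)$ *$L$-balanced* if all the row integrals $\int\kappa_j(x,u)d\mu(u)$ and all the column integrals $\int\kappa_j(x,u)d\mu(x)$ are at most $L$.

**Proposition 2.1.** *If $(\kappa_1,\kappa_2)$ is $L$-balanced and $0\le\lambda\le c/L^2$, then*

$$\mathbb Ee^{\lambda(Z-2N)}\le1\qquad\text{and}\qquad\mathbb Ee^{\lambda(N/2-Z)}\le1.$$

*Proof.* For fixed $x$, put $v=\int(\kappa_1-\kappa_2)^2d\mu(u)$ and $p_j=c_j\exp\{-\int(\kappa_j-\kappa_j^2/2)d\mu(u)\}$. By (2.1), $\mathbb EP_j^2=p_j^2$ and $\mathbb EP_1P_2=p_1p_2e^{-v/2}$. Hence

$$\mathbb EG^2=(p_1-p_2)^2+2p_1p_2(1-e^{-v/2})\asymp(p_1-p_2)^2+(p_1^2+p_2^2)(v\wedge1), \tag{2.3}$$

with absolute constants. Set $U=(v\wedge1)P_2^2$ and $W=Z+\int U\,d\mu$. Then (2.3) gives $\mathbb EW\le CN$.

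Let $\kappa=\kappa_1+\kappa_2$. We have $|P_j|\le1$ and

$$D_uG=-\kappa_1P_1+\kappa_2P_2=-\kappa_1G+(\kappa_2-\kappa_1)P_2.$$

Thus $|D_uG|\le\kappa$ and $|D_u(G^2)|\le\kappa(4|G|+|\kappa_1-\kappa_2||P_2|)$. Also $|D_uU|\le2\kappa U$. For $Y\in\{Z,W\}$ it follows that

$$|D_uY|\le\int\kappa\,\big(4|G|+|\kappa_1-\kappa_2||P_2|+2U\big)\,d\mu(x)\le CL.$$

Apply the Cauchy–Schwarz inequality with the column bound, then integrate in $u$ with the row bound. Since $v\le4L(v\wedge1)$, we get

$$\int(D_uY)^2d\mu(u)\le CL\Big(LW+\int vP_2^2\,d\mu\Big)\le CL^2W.$$

Take $\Gamma=CL^2$ with $C$ large enough. By (2.2),

$$\mathrm{Ent}(e^{\lambda Y})\le\Gamma\lambda^2\,\mathbb E(We^{\lambda Y}),\qquad|\lambda|\le1/\Gamma. \tag{2.4}$$

For $Y=W$ and $H(\lambda)=\log\mathbb Ee^{\lambda W}$, this reads $(H/\lambda)'\le\Gamma H'$. Integrating from $0$ to $1/(2\Gamma)$ gives $H(1/(2\Gamma))\le\mathbb EW/\Gamma$. The variational formula for entropy then yields

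$$\frac1{2\Gamma}\mathbb E(We^{\lambda Z})\le\mathrm{Ent}(e^{\lambda Z})+\frac{\mathbb EW}\Gamma\,\mathbb Ee^{\lambda Z}.$$

Inserting this in (2.4) with $Y=Z$, we obtain $\mathrm{Ent}(e^{\lambda Z})\le4\Gamma\lambda^2\,\mathbb EW\,\mathbb Ee^{\lambda Z}$ for $|\lambda|\le1/(2\Gamma)$. The same integration (Herbst's argument) gives

$$\log\mathbb Ee^{\lambda(Z-N)}\le4\Gamma\lambda^2\,\mathbb EW\le CL^2\lambda^2N.$$

The right side is at most $|\lambda|N/2$ when $|\lambda|\le c/L^2$. ■

Next we write the leave-one-out sum exactly as the conditional mean of a hold-out sum.

**Proposition 2.2.** *If $(\kappa_1,\kappa_2)$ is $L$-balanced with values in $[0,1]$, then for $t>0$, with probability at least $1-3e^{-t}$,*

$$|\Delta(G)|\le C\big(\sqrt{LtZ}+L^{3/2}t\big).$$

*Proof.* Let $q=1/(L+1)$. Independently put each point of $\eta$ in $\xi$ with probability $q$, and in $\zeta$ otherwise. Define $\widetilde G(x,\zeta)$ like $G$, with $\widetilde\kappa_j=\kappa_j/(1-q)\in[0,2]$ in place of $\kappa_j$. This pair is $L$-balanced for the intensity $(1-q)\mu$ of $\zeta$. Tildes will denote the corresponding quantities; in particular $\widetilde Z=(1-q)\int\widetilde G^2d\mu$.

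Since $q+(1-q)(1-\widetilde\kappa_j)=1-\kappa_j$, we have $\mathbb E\{\widetilde G(x,\zeta)\mid\eta\}=G(x,\eta)$. Given that a point $x$ of $\eta$ falls in $\xi$, the process $\zeta$ is a thinning of $\eta-x$. Therefore

$$S=\sum_{x\in\xi}\widetilde G(x,\zeta)-q\int\widetilde G(x,\zeta)\,d\mu(x)\qquad\text{satisfies}\qquad\mathbb E(S\mid\eta)=q\Delta(G).$$

In the notation of (2.3), $\widetilde v\le2v$ and $\widetilde p_j=p_je^{s_j}$, where $s_j=(2L)^{-1}\int\kappa_j^2\,d\mu(u)\in[0,1/2]$. By Cauchy–Schwarz, $|s_1-s_2|\le\sqrt{v\wedge1}$. Applying (2.3) to both processes gives $\widetilde N\le CN$.

The processes $\xi$ and $\zeta$ are independent, and $|\widetilde G|\le2$. For $|\lambda|\le1/2$, (2.1) gives

$$\mathbb E(e^{\lambda S}\mid\zeta)=\exp\Big\{q\int(e^{\lambda\widetilde G}-1-\lambda\widetilde G)\,d\mu\Big\}\le\exp(\lambda^2\widetilde Z/L).$$

By Jensen's inequality and Proposition 2.1,

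$$\mathbb Ee^{\lambda q\Delta(G)}\le\exp(C\lambda^2N/L),\qquad|\lambda|\le c/\sqrt L.$$

Chernoff's bound with $|\lambda|=\min(c/\sqrt L,\sqrt{Lt/N})$ shows that $|\Delta(G)|\le C(\sqrt{LtN}+L^{3/2}t)$, except with probability $2e^{-t}$. Finally, Proposition 2.1 gives $N\le2Z+CL^2t$, except with probability $e^{-t}$. ■

We now remove the balance condition. Up to powers of $\log n$, the next bound is what Bernstein's inequality would give on an independent validation sample of size $n$.

**Theorem 2.3.** *Let $f$ be any density, and let $a,b$ be estimators of the form (1.1) with arbitrary kernels. Let $\sigma$ be a finite signed measure on $[0,\infty)$, with total variation $\|\sigma\|$, and let $\psi(s)=\int e^{-\lambda s}d\sigma(\lambda)$. Put*

$$\Delta_n=\frac1n\sum_{i=1}^n\big\{\psi(a^{-i}(X_i))-\psi(b^{-i}(X_i))\big\}-\int\{\psi(a)-\psi(b)\}f,$$

$$V=\iint\big(e^{-\lambda a(x)}-e^{-\lambda b(x)}\big)^2f(x)\,dx\,d|\sigma|(\lambda).$$

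*For $t\ge\log n$, with probability at least $1-e^{-t}$,*

$$|\Delta_n|\le C\log n\,\sqrt{\frac{\|\sigma\|Vt}n}+C\|\sigma\|\frac{t\log^3n}n. \tag{2.5}$$

*Proof.* Suppose first that $\sigma$ is the unit mass at $\lambda$. Let $K^{(1)},K^{(2)}$ be the kernels of $a,b$. Take $d\mu=nf\,dx$, $c_j=1$, $\kappa_j(x,u)=1-\exp\{-\lambda K^{(j)}_x(u)/n\}$ and $L=2\log n$.

*Step 1: balancing on half of a set.* For any Borel set $R\subset\mathbb T$, there are measurable $\rho_1,\rho_2,\theta:R\to[0,1]$ such that

$$\rho_j(x)=1\wedge\frac L{\int_R\kappa_j(x,u)\theta(u)d\mu(u)},\qquad\theta(u)=1\wedge\frac{4L}{\sum_j\int_R\rho_j(x)\kappa_j(x,u)d\mu(x)},$$

where division by zero gives $+\infty$. To see this, start from $\theta=1$ and apply the two formulas alternately, as in Sinkhorn's scaling [21]. Each formula reverses order, so the iterates of $\theta$ decrease and those of $\rho_j$ increase. By dominated convergence the limits solve the equations.

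Put $\alpha_j(x,u)=\rho_j(x)\kappa_j(x,u)\theta(u)$. The row integrals of $\alpha_j$ are at most $L$, with equality where $\rho_j<1$. The column integrals of $\alpha_1+\alpha_2$ are at most $4L$, with equality where $\theta<1$. So $(\alpha_1,\alpha_2)$ is $4L$-balanced on $R$. By Fubini's theorem, $4L\mu\{\theta<1\}\le2L\mu(R)$. Hence the nonrandom set $E=\{\theta=1\}$ satisfies $\mu(E)\ge\mu(R)/2$.

*Step 2: the contribution of $E$.* Let $\Delta_E(G)$ and $Z_E$ be defined by restricting $x$ to $E$ in $\Delta(G)$ and $Z$. For $x\in R$, set

$$G_j^*=\mathbf 1_{\{\rho_j(x)<1\}}\prod_{u\in\eta\cap R}(1-\alpha_j),\qquad Q_j=\mathbf 1_{\{\rho_j(x)<1\}}\prod_{u\in\eta\cap R}(1-\alpha_j/2).$$

Then $\mathbf 1_{\{\rho_j<1\}}P_j\le G_j^*\le Q_j^2$, and (2.1) gives $\mathbb E\int_RQ_j^2d\mu\le ne^{-3L/4}\le1$. Apply Proposition 2.1 to $Q_j$, and then Proposition 2.2 to $G_j^*$, in both cases with the second product equal to zero. Except with probability $4e^{-t}$,

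$$\int_RG_j^*\,d\mu+\sum_{x\in\eta\cap R}G_j^*(x,\eta-x)\le CL^2t. \tag{2.6}$$

Now let $G'=\mathbf 1_{\{\rho_1=1\}}P_1-\mathbf 1_{\{\rho_2=1\}}P_2$ on $E$. If $\rho_j(x)=1$ and $u\in E$, then $\kappa_j(x,u)=\alpha_j(x,u)$. Condition on the points outside $E$, and absorb their factors and the indicators into $c_1,c_2$. Proposition 2.2 then applies to $G'$ and the process $\eta\cap E$. Since $|G-G'|\le G_1^*+G_2^*$, combining it with (2.6) gives

$$|\Delta_E(G)|\le C\big(\sqrt{LtZ_E}+L^2t\big), \tag{2.7}$$

except with probability $11e^{-t}$.

*Step 3: iteration.* Begin with $R=\mathbb T$, remove $E$, and repeat. After at most $\lceil\log_2n\rceil$ steps, the remaining set has $\mu$-measure at most one. It contributes at most one plus its number of points to $|\Delta(G)|$, hence at most $t+3$ except with probability $e^{-t}$. Summing (2.7) and using Cauchy–Schwarz, we get

$$|\Delta(G)|\le C\big(L\sqrt{tZ}+L^3t\big)$$

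except with probability $CLe^{-t}$.

The event that $\eta$ has exactly $n$ points has probability at least $1/(e\sqrt n)$. Given this event, the points form a sample from $f$, with $\Delta(G)=n\Delta_n$ and $Z=nV$. Since $t\ge\log n$, replacing $t$ by $Ct$ proves (2.5) for a unit mass.

*Step 4: general $\sigma$.* Apply this result at level $2t$ for each $\lambda$. By Fubini's theorem and Markov's inequality, the set of $\lambda$ where it fails has $|\sigma|$-measure at most $\|\sigma\|/n$, except with probability $ne^{-2t}\le e^{-t}$. On that set use the trivial bound $2$. On its complement, integrate the bound and apply Cauchy–Schwarz. ■

The following deterministic statement is our version of the convexity argument in [1], [9] and [13]. For a real-valued loss $\ell$, write

$$\gamma(h,h')=\tfrac12\{\ell(F_h)+\ell(F_{h'})\}-\ell(F_{h,h'}),\qquad\mathcal E(F)=\mathrm{CV}(F)-\ell(F).$$

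**Proposition 2.4.** *Suppose that, for all $h,h'$, we have $\gamma(h,h')\ge0$ and*

$$|\mathcal E(F_{h,h'})-\mathcal E(F_h)|\le\gamma(h,h')/4+r. \tag{2.8}$$

*Then the estimator (1.4) satisfies $\ell(\widetilde f_n)\le\min_h\ell(F_h)+3r$.*

*Proof.* Write $j=\widehat h_1$ and $k=\widehat h_2$, and fix $h$. By symmetry, (2.8) implies $|\mathcal E(F_h)-\mathcal E(F_{h'})|\le\gamma(h,h')/2+2r$. The definition of $j$ thus gives

$$\ell(F_j)\le\ell(F_h)+\gamma(j,h)/2+2r.$$

The index $k$ minimizes $Q(h)=2\,\mathrm{CV}(F_{j,h})+\mathrm{CV}(F_h)+\mathrm{CV}(F_j)-4\mathcal E(F_j)$. Moreover, $Q(h)$ is within $\gamma(j,h)+4r$ of

$$2\ell(F_{j,h})+\ell(F_h)+\ell(F_j)=4\ell(F_{j,h})+2\gamma(j,h)=2\ell(F_j)+2\ell(F_h)-2\gamma(j,h).$$

Consequently,

$$4\ell(F_{j,k})-4r\le Q(k)\le Q(h)\le2\ell(F_j)+2\ell(F_h)-\gamma(j,h)+4r\le4\ell(F_h)+8r.\ ■$$

Here are the two oracle inequalities.

**Theorem 2.5.** *Consider $M$ arbitrary kernels, a positive density $g$ on $\mathbb T$ and a number $A\ge1$. Build $F_h$ from the kernel*

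$$\min\{K_{x,h}(u),nAg(x)\}+g(x)/n,$$

*and define $\widetilde f_n$ by (1.3) and (1.4). If $f\le Ag$ and $t\ge\log(nM)$, then with probability at least $1-e^{-t}$,*

$$\mathrm{KL}(\widetilde f_n)\le\min_{h\in\mathcal H}\mathrm{KL}(\widehat f_h)+C\,\frac{t\,\log(nA)\log^3n}n.$$

*With $F_h$ in place of $\widehat f_h$ on the right, the bound holds for every density $f$.*

*Proof.* The functions $F_{h,h'}/g$ and their leave-one-out versions take values in $[1/(2n),2nA]$. Hence $\ell(F)=\int F-\int f\log(F/g)$ is finite for $F=F_{h,h'}$. It differs from $\mathrm{KL}(F)$ by a term independent of $F$, possibly infinite, and

$$\gamma(h,h')=\frac12\int f\log\frac{(F_h+F_{h'})^2}{4F_hF_{h'}}.$$

For $y,z>0$, Frullani's formula gives

$$\int_0^\infty(e^{-\lambda z}-e^{-\lambda y})\frac{d\lambda}\lambda=\log\frac yz,\qquad\int_0^\infty(e^{-\lambda y}-e^{-\lambda z})^2\frac{d\lambda}\lambda=\log\frac{(y+z)^2}{4yz}. \tag{2.9}$$

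Take $d\sigma=-d\lambda/\lambda$ on $[1/(n^2A),n^2]$, so that $\|\sigma\|=\log(n^4A)$. For $y,z\in[1/(2n),2nA]$, each omitted end of the first integral is at most $2/n$ in absolute value. Thus $|\psi(y)-\psi(z)-\log(y/z)|\le4/n$.

Apply Theorem 2.3 at level $3t$ to each of the $M^2$ pairs $a=F_h/g$, $b=F_{h,h'}/g$. The last expression in (2.9) increases as $z$ moves away from $y$, and $F_{h,h'}$ lies between $F_h$ and $F_{h'}$. Therefore $V\le2\gamma(h,h')$. By the inequality of arithmetic and geometric means, (2.8) holds for all pairs with $r=Ct\log(nA)\log^3n/n$, except with probability $M^2e^{-3t}\le e^{-t}$. Proposition 2.4 proves the last assertion.

Suppose now that $f\le Ag$. If some term of $\widehat f_h(x)$ is clipped, the clipped average is still at least $Ag(x)\ge f(x)$. So clipping cannot increase the integrand of KL. Adding $g/n$ increases KL by at most $1/n$. Hence $\mathrm{KL}(F_h)\le\mathrm{KL}(\widehat f_h)+1/n$. ■

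**Theorem 2.6.** *Consider $M$ arbitrary associated kernels and a number $A>0$. Build $F_h$ from the kernel $\min\{K_{x,h}(u),nA\}$, and define $\widetilde f_n$ by (1.2) and (1.4). If $f\le A$ and $t\ge\log(nM)$, then with probability at least $1-e^{-t}$,*

$$\mathrm{ISE}(\widetilde f_n)\le\min_{h\in\mathcal H}\mathrm{ISE}(\widehat f_h)+CA\,\frac{t^2\log^5n}n.$$

*Proof.* As above, clipping cannot increase the loss. A candidate outside $\mathbb L^2$ has infinite loss and infinite criterion, so it may be discarded; if none remains, the claim is trivial. For the others, with $\ell=\mathrm{ISE}$, we have $\gamma(h,h')=\|F_h-F_{h,h'}\|_2^2$.

Let $m=\lceil\log_2n\rceil$. A. A. Markov's inequality states that $|p'(0)|\le2m^2\sup_{[0,1]}|p|$ for polynomials of degree at most $m$. By the Hahn–Banach and Riesz theorems, there is a signed measure $\sigma$ on $[0,1]$ with $\|\sigma\|\le2m^2$ and $\int p\,d\sigma=-p'(0)$ for these polynomials. Taylor's formula for $\lambda\mapsto e^{-\lambda s}$ gives

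$$|\psi(s)-s|\le2m^2\frac{s^{m+1}}{(m+1)!}\le2m^2\Big(\frac1n+e^s\mathbf 1_{\{s>1\}}\Big),\qquad s\ge0. \tag{2.10}$$

Put $\tau=8t$, and let $F$ be any $F_{h,h'}$. Then $F(x)/A$ is a sum of independent variables in $[0,1]$, and its mean is at most one. Hence $\mathbb Ee^{F(x)/A}\le e^2$. For $s=F(x)/(A\tau)$ this yields

$$\mathbb E\big(e^s\mathbf 1_{\{s>1\}}\big)\le e^{1-\tau}\,\mathbb Ee^{\tau s}\le e^{3-\tau}.$$

The same bound holds for $s=F^{-i}(X_i)/(A\tau)$. Thus both the integral of $e^s\mathbf 1_{\{s>1\}}$ against $f$ and its leave-one-out average are at most $1/n$, for all these $F$, except with probability $2nM^2e^{3-\tau}\le e^{-t}/2$.

Apply Theorem 2.3 at level $4t$ to all pairs $a=F_h/(A\tau)$, $b=F_{h,h'}/(A\tau)$. The total failure probability is again at most $e^{-t}/2$. Since $\lambda\le1$ and $f\le A$,

$$V\le\|\sigma\|A\,\gamma(h,h')/(A\tau)^2.$$

Multiplying (2.5) by $A\tau$ and using (2.10), we obtain

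$$|\mathcal E(F_{h,h'})-\mathcal E(F_h)|\le C\log^3n\,\sqrt{\frac{At\,\gamma(h,h')}n}+CA\frac{t^2\log^5n}n.$$

As $t\ge\log n$, this implies (2.8) with $r=CAt^2\log^5n/n$. Proposition 2.4 completes the proof. ■

**Remark 2.7.** If $\Lambda=\int F\in(0,\infty)$, then $\mathrm{KL}(F)=\mathrm{KL}(F/\Lambda)+\Lambda-1-\log\Lambda$. So Theorem 2.5 remains true after $\widetilde f_n$ is normalized to be a density.

Three observations complete this section.

**[A]** For the criterion (1.2), $\widehat h_2$ simply minimizes $\mathrm{CV}(F_h)-\frac14\|F_h-F_{\widehat h_1}\|_2^2$. The second bandwidth should score well while giving an estimate unlike the first.

**[B]** The gamma kernel with shape $1+x/h$ and scale $h$ is bounded by $1/h$. For bandwidths $h\ge1/n$ and $A\ge1$, the clipping in Theorem 2.6 is therefore inactive. In that case the rule needs no knowledge of the bound on $f$.

**[C]** For fixed candidates, the minimax remainder is of order $(\log M)/n$; see [3] and [16]. We do not claim that our powers of the logarithms are optimal, and we have not computed the constants.

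## 3 Applications to lognormal kernel estimators

The three lognormal kernels of [14], each with finitely many bandwidths, may be placed in one family $\mathcal H$. Theorems 2.5 and 2.6 then handle the choice of version and of bandwidth together. We now show that averaging is needed even within one version.

Let $\phi_h$ be the centered normal density with variance $h^2$. The mode-dispersion lognormal kernel is

$$K_{x,h}(u)=u^{-1}\phi_h(\log u-\log x-h^2)=e^{-h^2/2}x^{-1}\phi_h(\log x-\log u).$$

Its estimator has total mass $e^{-h^2/2}$. After normalization it becomes

$$\overline f_h(x)=\frac{\widehat p_h(\log x)}x,\qquad\widehat p_h(y)=\frac1n\sum_i\phi_h(y-Y_i),\qquad Y_i=\log X_i.$$

Let $p$ be the density of $Y_1$, so that $p(\log x)=xf(x)$. We measure squared error on the logarithmic scale:

$$J(h)=\int_0^\infty(\overline f_h-f)^2\,x\,dx=\|\widehat p_h-p\|_2^2.$$

The next result is thus also a statement about the classical Gaussian kernel.

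**Theorem 3.1.** *(i) Fix $A\ge1$. Apply (1.2) and (1.4) to the sample $(Y_i)$ and the estimators $\widehat p_h$, with $h$ in*

$$\mathcal H_n=\{e^{j/n^2}/(16An):j=0,1,\ldots\}\cap(0,2n],$$

*and call the result $\widetilde p_n$. There is a constant $C_A$ such that, whenever $xf(x)\le A$, with probability at least $1-n^{-2}$,*

$$\|\widetilde p_n-p\|_2^2\le\inf_{h>0}J(h)+C_A\frac{\log^7n}n.$$

*(ii) There are absolute constants $c>0$ and $n_0$ with the following property. Let $n\ge n_0$, let $n^{-3/10}\le\delta\le1/2$, and let $\widehat h>0$ be any measurable function of the sample. Then there is a density with $xf(x)\le1$ under which, with probability at least $c$,*

$$\inf_{h>0}J(h)\le\delta^2\qquad\text{and}\qquad J(\widehat h)\ge\inf_{h>0}J(h)+\frac\delta{\sqrt n}.$$

The density in (ii) depends on $n$. The choice $\delta=1/2$ gives a worst-case excess of order at least $n^{-1/2}$. Smaller values show that a polynomial gap with (i) persists when the best loss tends to zero.

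*Proof.* (i) On $\mathcal H_n$ we have $\phi_h\le7An$. So Theorem 2.6 applies with the bound $7A$ and without clipping. Take $t=2\log(n|\mathcal H_n|)\le C_A\log n$. It remains to compare the grid with $(0,\infty)$.

If $h\le1/(16An)$, the diagonal terms give $\|\widehat p_h\|_2^2\ge(2\sqrt\pi nh)^{-1}\ge4\|p\|_2^2$, whence $J(h)\ge\|p\|_2^2$. If $h\ge n$, then $|J(h)-\|p\|_2^2|\le1/n$, and the grid contains such an $h$. Between these ranges,

$$|hJ'(h)|\le2\|\widehat p_h-p\|_2\,\|h\partial_h\phi_h\|_2\le CAn.$$

Hence $\min_{\mathcal H_n}J\le\inf_{h>0}J+CA/n$.

(ii) As in the lower bounds for selection among fixed functions [12], we arrange a tie between two distant candidates. Let

$$\beta=\max_{v>0}v\big(2e^{-v^2/2}-e^{-v^2}\big),\qquad\Phi(v)=(1-e^{-v^2/2})^2+\beta/v,$$

and let $v_*$ attain the maximum. Then $\Phi\ge1$ and $\Phi(v_*)=1$. Set

$$\omega=\frac{\beta\delta^2n}{3\sqrt\pi},\qquad h_1=\frac{v_*}\omega,\qquad h_2=n^{-1/5},\qquad\varepsilon=\frac\delta{\sqrt n}.$$

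Note that $\omega\ge cn^{2/5}$ and $\varepsilon\ge n^{-4/5}$.

The density $p_0(y)=(1-\cos y)/(\pi y^2)$ has characteristic function $\chi_0(s)=(1-|s|)_+$. For $|a|\le3/4$ and large $n$,

$$p_a(y)=p_0(y)(1+a\cos\omega y)$$

is a density bounded by one. Its characteristic function is $\chi_0(s)+\frac a2\{\chi_0(s-\omega)+\chi_0(s+\omega)\}$, and the three terms have disjoint supports. Write $J_a(h)=\|\widehat p_h-p_a\|_2^2$.

Draw the $Y_i$ from $p_\delta$. Let $\chi$ and $\widehat\chi$ be the true and empirical characteristic functions, so that $\mathbb E|\widehat\chi-\chi|^2\le1/n$. Put $m_h(s)=e^{-h^2s^2/2}$. All error terms below are uniform in $h$ and $\delta$. By Plancherel's theorem,

$$2\pi J_\delta(h)=I(h)+\int_{|s|>1}\big|m_h(\widehat\chi-\chi)-(1-m_h)\chi\big|^2ds,$$

where the contribution of $|s|\le1$ satisfies $0\le I(h)\le h^4+O_P(1/n)$.

Expand the square. Since $m_h(s)=m_h(\omega)+O(1/\omega)$ for $|s-\omega|\le1$, the deterministic term is $(\delta^2/3)\{1-m_h(\omega)\}^2+O(1/n)$. The cross term is bounded by $2\int_{|s|>1}\chi|\widehat\chi-\chi|=O_P(\varepsilon)$. Extend the remaining integral to $\mathbb R$, at a cost $O_P(1/n)$, and separate its diagonal terms:

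$$\int m_h^2|\widehat\chi-\chi|^2=\frac{\sqrt\pi}{nh}+O(1/n)+U_n(h).$$

Here $n^2U_n(h)$ is the sum over $i\ne j$ of the doubly centered version of $2\pi\phi_{\sqrt2h}(Y_i-Y_j)$. Terms belonging to different unordered pairs are orthogonal, and $p_\delta\le1$. Hence

$$\mathbb EU_n'(h)^2\le Cn^{-2}\|\partial_h\phi_{\sqrt2h}\|_2^2\le Cn^{-2}h^{-3}.$$

Since $U_n(\infty)=0$,

$$|U_n(h)|\le\max(1,h_1/h)\int_0^\infty\min(1,u/h_1)\,|U_n'(u)|\,du,$$

and the integral has mean at most $C/(n\sqrt{h_1})\le C\varepsilon$. Altogether,

$$2\pi J_\delta(h)=\frac{\delta^2}3\Phi(\omega h)+I(h)+\max(1,h_1/h)\,O_P(\varepsilon). \tag{3.1}$$

If $\omega h\ge\beta/2$, the last term is $O_P(\varepsilon)$. If $\omega h<\beta/2$, then $\Phi(\omega h)-1\ge\beta/(2\omega h)$. This surplus absorbs the last term with probability tending to one, because $\varepsilon=o(\delta^2)$. Evaluating (3.1) also at $h_1$ and $h_2$, we conclude that

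$$\inf_hJ_\delta(h),\quad J_\delta(h_1),\quad J_\delta(h_2)\quad\text{all equal}\quad\frac{\delta^2}{6\pi}+O_P(\varepsilon). \tag{3.2}$$

Next let $T(h)=\int\widehat p_h(y)p_0(y)\cos(\omega y)\,dy$. Plancherel's theorem gives $T(h)=\delta\{m_h(\omega)/(6\pi)+o_P(1)\}$. Now $m_{h_1}(\omega)=e^{-v_*^2/2}$, while $m_{h_2}(\omega)\to0$. So there are absolute constants $c_1,C_1>0$ such that, for large $n$, with probability at least $1/2$,

$$T(h_1)-T(h_2)\ge c_1\delta,\qquad\max_{j=1,2}J_\delta(h_j)\le\inf_hJ_\delta(h)+C_1\varepsilon\le\delta^2/4. \tag{3.3}$$

For fixed data, $J_a(h)-J_\delta(h)+2(a-\delta)T(h)$ does not depend on $h$. Take $a_\pm=\delta\pm C_2/\sqrt n$, with $C_2=(C_1+1)/c_1$. On the event (3.3),

$$\{J_{a_+}(\widehat h)-J_{a_+}(h_1)\}+\{J_{a_-}(\widehat h)-J_{a_-}(h_2)\}\ge-2C_1\varepsilon+\frac{2C_2}{\sqrt n}\{T(h_1)-T(h_2)\}\ge2\varepsilon.$$

On the same event, $\inf_hJ_{a_\pm}(h)\le\delta^2$ for large $n$, since $\|p_{a_\pm}-p_\delta\|_2=o(\delta)$. Hence, for some $a\in\{a_+,a_-\}$, the event

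$$\Omega=\Big\{\inf_hJ_a(h)\le\delta^2,\ \ J_a(\widehat h)\ge\inf_hJ_a(h)+\varepsilon\Big\}$$

has probability at least $1/4$ under $p_\delta$. Finally, $\int p_\delta^2/p_a\le1+4C_2^2/n$. By Cauchy–Schwarz, $\Omega$ has probability at least $e^{-4C_2^2}/16$ under $p_a$. The density $f(x)=p_a(\log x)/x$ proves (ii). ■
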